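\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Representative Action Selection in MDPs:\\ How Much Value Survives a Long Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of Markov decision processes (MDPs) shares its dynamics and has centered Gaussian rewards with an arbitrary covariance. Before seeing the rewards, we must keep only $k$ of the $N$ actions at each state. What fraction of the expected optimal value can be saved over a horizon $H$?

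We show that there are three regimes. On trees the worst-case fraction is $(1+o(1))\sqrt{\log k/\log N}$ as $k\to\infty$, whatever the horizon. For deterministic dynamics it tends to zero, but only polylogarithmically in $H$. For stochastic dynamics it is $H^{-1/2}$ up to logarithmic factors. Both decays occur even if only one action per state is deleted. The stochastic rate is an instance of a general bound $\sqrt{\log k/\log C}$, up to lower-order terms, where $C$ is the coverability of the dynamics. It follows that the epsilon net algorithm studied by Zhou and Mannor is asymptotically worst-case optimal for linear MDPs with shared dynamics. No bound depends on the number of states or on the dimension of the rewards.
\end{abstract}

\section{Introduction}

Representative action selection replaces a large action space by a small subset that serves a whole family of environments. Zhou, Kozdoba and Mannor \cite{ZKM} introduced the problem for bandits. Zhou and Mannor \cite{ZM} carried it to MDPs, with one subset per state. They assume that the optimal action values $Q^*(x,\cdot)$ form a sub-Gaussian process, and they bound the loss through the worst single state. From that viewpoint an MDP is a collection of bandits.

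This leaves open what planning itself costs. A deleted action also removes the paths that run through it, and the subsets leave only a $(k/N)^H$ fraction of all action sequences. We therefore place the Gaussian assumption on the rewards, as in the bandit model, and ask how much value the best subsets retain.

Three examples give the intuition. A text generator keeps $k$ tokens after each prefix. Every state has a single history, so each subset serves one purpose. A navigation service keeps $k$ turns at each junction. Routes now merge, and one subset must serve travelers with different destinations. A clinic keeps $k$ treatments for each health state. Chance now decides which treatment will be needed later, so gaps in the subsets cannot be avoided by looking ahead. We prove that these situations have different prices.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{Three Regimes.} For fixed $2\le k<N$, the worst-case retained fraction has the following order in $H$ (Theorem~\ref{thm:main}).
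\begin{center}
\begin{tabular}{|l|c|c|}\hline
Dynamics & Always achievable & Best possible on some instance\\\hline
Tree & $1$ & $1$\\
Deterministic & $1/\log H$ & $\log\log H/\sqrt{\log H}$\\
Stochastic & $1/\sqrt{H\log H}$ & $\sqrt{\log H/H}$\\\hline
\end{tabular}
\end{center}
For trees we find the sharp constant as $k\to\infty$. For stochastic dynamics the bounds match up to a constant when $H\log N\le k\le\sqrt N$.
\item \textbf{Coverability Sets the Effective Number of Actions.} An MDP with coverability $C$ is essentially no harder than a bandit with $C$ arms (Theorem~\ref{thm:cov}). The result also bounds the expected performance difference for non-centered rewards.
\item \textbf{Optimality for Linear MDPs.} With low-rank dynamics, the algorithm of \cite{ZM} attains the optimal worst-case fraction, including its constant (Corollary~\ref{cor:linear}).
\item \textbf{Necessity of the Assumptions.} If the transitions vary, or the rewards are only sub-Gaussian, the fraction can be as small as $(k/N)^H$ (Section~\ref{sec:necessity}).
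\end{itemize}
We do not determine the exact power of $\log H$ for deterministic dynamics, or the logarithmic factor for stochastic dynamics at fixed $k$. We also make no claims about running time.

\paragraph{Organization.}
Section~\ref{sec:tools} lists the inequalities we use. Section~\ref{sec:framework} sets up the model and states the main theorem. Section~\ref{sec:alg} treats general dynamics and Section~\ref{sec:det} deterministic dynamics. Section~\ref{sec:examples} constructs the hard instances. Auxiliary lemmas are proved in the appendix.

\paragraph{Notation}
Throughout, $\theta,\theta',\xi$ are independent standard Gaussian vectors in $\R^n$, and $[M]=\{1,\dots,M\}$. The Gaussian width of a compact set is $G(S)=\E\max_{s\in S}\ip{\theta}{s}$. The letters $c,c'$ denote positive absolute constants that may change between occurrences.

\subsection{Related Work}

\paragraph{Action and Policy Selection.}
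The bounds of \cite{ZKM,ZM} are stated in terms of a clustering of the actions. They do not give a retained fraction, and the MDP bounds grow with the number of states. Other work selects a few complete solutions or policies \cite{DLM,LVSL}. Per-state subsets are more expressive, because they can be combined along a trajectory. Set-valued policies under model uncertainty are studied in \cite{SM}, with a safety objective.

\paragraph{Gaussian Suprema.}
A Gaussian supremum can be approximated by a maximum of boundedly many variables if these are shifted by constants \cite{DNOS,Nad}. Action selection allows no shifts, and it limits the branching at each state instead of the total number of policies. Hypercontractivity is a standard tool for Gaussian maxima \cite{Cha}. We claim no novelty for the case $H=1$, which concerns a single Gaussian vector; our subject is the effect of the dynamics.

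\paragraph{Coverage and Random Trees.}
Coverability was introduced to measure the difficulty of exploration \cite{XFBJK,AFK}. Our tree argument borrows the weighted counting martingale of percolation on trees \cite{Lyo}. It is close in spirit to random tree codes \cite{Jel} and to the extraction of large ultrametric subsets \cite{MN}. The hard instances use universal hashing \cite{CW}.

\section{Preliminaries: Probabilistic Tools}\label{sec:tools}

We use the following known facts.
\begin{itemize}
\item[(P1)] \emph{Concentration} \cite{BLM}. If $F$ is $L$-Lipschitz, then $\E e^{s(F(\theta)-\E F)}\le e^{s^2L^2/2}$ for all real $s$. Hence each tail at distance $r$ from the mean has probability at most $e^{-r^2/(2L^2)}$, and $\|F-\E F\|_p\le cL\sqrt p$ for $p\ge1$.
\item[(P2)] \emph{Diameter.} $\diam(S)\le3G(S)$, as one sees by restricting $S$ to two points.
\item[(P3)] \emph{Hypercontractivity} \cite{Nel}. For $\rho\in[0,1]$ let $T_\rho F(\theta)=\E_\xi F(\rho\theta+\sqrt{1-\rho^2}\,\xi)$. Then $T_\rho$ preserves means, $\E[\theta\,T_\rho F(\theta)]=\rho\,\E[\theta F(\theta)]$, and $\|T_\rho F\|_{1+s}\le\|F\|_{1+\rho^2s}$ for $s>0$.
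\item[(P4)] \emph{Maurey--Pisier inequality} \cite{Pis}. For finitely many Lipschitz functions $F_y$,
\[\E\max_y\big(F_y(\theta)-\E F_y\big)\le2\,\E\max_y\ip{\nabla F_y(\theta')}{\theta}.\]
\item[(P5)] \emph{Von Bahr--Esseen inequality} \cite{BE}. For martingale differences $\zeta_i$ and $1\le p\le2$, we have $\E|\sum_i\zeta_i|^p\le2\sum_i\E|\zeta_i|^p$.
\item[(P6)] \emph{Efron--Stein inequality} \cite{BLM}. If $U$ is a function of independent variables and $U_m$ does not depend on the $m$-th one, then $\Var U\le\sum_m\E(U-U_m)^2$.
\end{itemize}

\section{Framework: Gaussian Families of MDPs}\label{sec:framework}

The finite state space $\X$ is split into layers $\X_1,\dots,\X_H$. The first state is drawn from a fixed distribution on $\X_1$. Each state has at most $N$ actions, and a fixed kernel $P$ leads from each layer to the next. Unreachable states are deleted. Environment $\theta$ has rewards
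\[R_\theta(x,a)=R_0(x,a)+\ip{\theta}{\phi(x,a)}.\]
Every Gaussian law on reward functions has this form. The family is \emph{centered} if $R_0=0$.

We choose nonempty action subsets $\A(x)$ without seeing $\theta$. Let $V^*_\theta$ and $V^\A_\theta$ be the optimal expected total rewards with all actions and with the subsets. Let $\pi^*_\theta$ be a deterministic policy that is optimal from every state, with ties broken in a fixed order.

\subsection{Key Quantities}

The \textbf{occupancy} of a policy $\pi$ gives the probabilities $d^\pi(x,a)$ and $d^\pi(x)$ of visiting a pair and a state. Occupancies of randomized history-dependent policies form a convex polytope. Each occupancy $g$ is realized by the Markov policy $g(x,a)/g(x)$ \cite{Put}.

Let $\Psi=\{\sum_{x,a}d^\pi(x,a)\phi(x,a)\}_\pi$ and $G=G(\Psi)$. Define $\Psi_x$ and $G_x$ in the same way for the process started at $x$. In a centered family, $G=\E V^*_\theta$ and $\E V^\A_\theta\ge0$. For every policy $\pi$ that does not depend on $\theta$, and every layer $t$,
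\begin{equation}\label{eq:layer}
\sum_{x\in\X_t}d^\pi(x)\,G_x\le G.
\end{equation}
To see this, follow $\pi$ before layer $t$ and maximize $\ip{\theta}{\cdot}$ afterwards. The first part has mean zero.

\subsection{Assumptions \& Definitions}

\begin{definition}[Retention]
For a centered family with $G>0$, let
\[\Ret_k=\max\big\{\E V^\A_\theta/\E V^*_\theta:\ |\A(x)|\le k\text{ for all }x\big\}.\]
\end{definition}

Every fixed policy has mean value zero, so $\Ret_k$ is the share of the gain from adapting to the environment that survives selection.

The dynamics are \emph{deterministic} if the initial distribution and all transitions are point masses. They form a \emph{tree} if, in addition, each state is reached by a single action sequence. Let $r_{\rm tree}$, $r_{\rm det}$ and $r_{\rm all}$ be the infima of $\Ret_k$ over these two classes and over all dynamics, for given $k,N,H$. The infima range over all state spaces, dimensions $n$ and feature maps $\phi$.

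\begin{definition}[Coverability]
A number $C\ge2$ is a coverability bound if some occupancy $u$ satisfies $d^\pi(x,a)\le Cu(x,a)$ for all $\pi,x,a$.
\end{definition}

Unlike in \cite{XFBJK}, the reference measure must come from a policy. We say the dynamics have \emph{rank $n_P$} if the vectors $P(\cdot\mid x,a)$ of each layer span at most $n_P$ dimensions. This holds for a linear MDP of dimension $n_P$ \cite{JYWJ}.

\begin{lemma}\label{lem:cover}
$N^H$ is always a coverability bound. For dynamics of rank $n_P$, there is an occupancy $u$ with $d^\pi(x)\le n_PH\,u(x)$ and $d^\pi(x,a)\le n_PHN\,u(x,a)$ for all $\pi,x,a$.
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $2\le k<N$ and $H\ge3$.
\begin{enumerate}
\item[(i)] $c\sqrt{\log k/\log N}\le r_{\rm tree}\le c'\sqrt{\log k/\log N}$. Moreover, $r_{\rm tree}=(1+o(1))\sqrt{\log k/\log N}$ as $k\to\infty$, uniformly in $N$ and $H$.
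\item[(ii)] There are $b,b'>0$, depending only on $k$ and $N$, such that
\[\frac{b}{\log H}\le r_{\rm det}\le\frac{b'\log\log H}{\sqrt{\log H}},\qquad
\frac{b}{\sqrt{H\log H}}\le r_{\rm all}\le b'\sqrt{\frac{\log H}{H}}.\]
\item[(iii)] If $H\log N\le k\le\sqrt N$, then
\[c\sqrt{\frac{\log k}{H\log N}}\le r_{\rm all}\le c'\sqrt{\frac{\log k}{H\log N}}.\]
\end{enumerate}
\end{theorem}

The proof is assembled in Section~\ref{sec:assemble}. If the subsets may depend on the history, every deterministic MDP unrolls into a tree, and the horizon costs nothing. For stochastic dynamics, the upper bounds hold even for such subsets.

\begin{remark}
Dividing the rewards of layer $t$ by $\gamma^{t-1}$ and adding an absorbing state turns our model into a discounted one. The hard instances therefore also lie in the discounted setting of \cite{ZM}.
\end{remark}

\section{Bounds on Algorithm Output}\label{sec:alg}

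Algorithm~\ref{alg} differs from the algorithm of \cite{ZM} in that an environment contributes an action at $x$ only if its optimal trajectory visits $x$. The noise scale $\rho$ has no effect in a centered family. Write
\[f_\theta=d^{\pi^*_{\rho\theta}},\qquad \bar g=\E f_\theta.\]

\begin{algorithm}[h]
\caption{Visit-Weighted Epsilon Net Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} sample size $K$, noise scale $\rho\in(0,1]$.
\For{each state $x$ with $\bar g(x)>0$, independently $K$ times}
\State Draw $\theta$ and run one episode of $\pi^*_{\rho\theta}$; repeat until an episode visits $x$.
\State Add the action taken at $x$ to $\A(x)$.
\EndFor
\State Give every other state an arbitrary action. If $R_0\ne0$, add $\pi^*_0(x)$ to every $\A(x)$.
\end{algorithmic}
\label{alg:end}
\end{algorithm}

We analyze a slightly larger class of rules. A \emph{$q$-sampled selection of size $K$} forms each $\A(x)$ from $K$ independent draws from a distribution $q(\cdot\mid x)$. The draws in different layers are independent of each other and of $\theta$. If $R_0\ne0$, the action $\pi^*_0(x)$ is added. We require
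\begin{equation}\label{eq:dom}
\bar g(x,a)\le\kappa\,\big(\bar g(x)+u(x)\big)\,q(a\mid x)\qquad\text{for all }x,a.
\end{equation}
Algorithm~\ref{alg} has $q(a\mid x)=\bar g(x,a)/\bar g(x)$, so it satisfies \eqref{eq:dom} with $\kappa=1$.

\begin{theorem}\label{thm:cov}
Let $C$ be a coverability bound with reference occupancy $u$, and let $1\le\kappa\le K\le C$. Put
\[\lambda=\log\big(2H\log(eC)\big),\qquad \rho=\frac{\sqrt{\log(K/\kappa)}-3\sqrt\lambda}{\sqrt{\log C}},\]
and assume $\rho>0$. Every $q$-sampled selection of size $K$ that satisfies \eqref{eq:dom} has
\[\E_{\theta,\A}\big[V^*_\theta-V^\A_\theta\big]\le\Big(1-\rho+\frac{c}{\sqrt{\log C}}\Big)G.\]
\end{theorem}

In a centered family with $\log K\gg\lambda$, Algorithm~\ref{alg} thus retains a fraction $(1-o(1))\sqrt{\log K/\log C}$.

The proof compares $\A$ with an agent who sees only a noisy copy of $\theta$. That agent's action distributions stay close enough to $q$ that they can be imitated within the subsets. Two lemmas make the imitation precise.

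\begin{lemma}[Matching]\label{lem:match}
Let $p,q$ be distributions on a finite set, and let $A$ be the set of $K$ independent draws from $q$. There is a coupling of $a\sim p$ and $A$ with
\[\Pr[a\notin A]\le e(p,q):=\max_S\big\{p(S)-1+(1-q(S))^K\big\}.\]
\end{lemma}

\begin{lemma}[Imitation]\label{lem:imit}
Let $g_\theta$ be a measurable family of occupancies, with Markov policies $\pi_\theta$ and mean $\bar g$. Let $\A$ be a $q$-sampled selection of size $K$, and put $e_\theta(x)=e(\pi_\theta(\cdot\mid x),q(\cdot\mid x))$. Suppose that $0<\eta\le1/2$ and
\[\E[g_\theta(x)e_\theta(x)]\le3\eta\,(\bar g(x)+u(x))\qquad\text{for all }x.\]
Then
\[\E V^\A_\theta\ge\E\sum_{x,a}g_\theta(x,a)R_\theta(x,a)-cH\eta\sqrt{\log(C/\eta)}\,G.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $\eta=e^{-2\lambda}$ and $g_\theta=(T_\rho f)(\theta)$, applied coordinatewise. By convexity $g_\theta$ is an occupancy, and its mean is $\bar g$. By (P3),
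\begin{equation}\label{eq:value}
\E\sum_{x,a}g_\theta R_\theta=\E\sum_{x,a}f_\theta R_{\rho\theta}=\E V^*_{\rho\theta}\ge\E V^*_\theta-(1-\rho)G.
\end{equation}
The last step uses $V^*_\theta\le V^*_{\rho\theta}+(1-\rho)\max_{\psi\in\Psi}\ip{\theta}{\psi}$.

\noindent\textbf{Large occupancies are rare.}
Fix a pair $(x,a)$ with $\bar g\ge\eta u$, omitting the arguments. Then $f/\bar g$ has mean one and is at most $C/\eta$. For $s>0$, (P3) gives
\[\E(g_\theta/\bar g)^{1+s}\le(C/\eta)^{\rho^2s(1+s)/(1+\rho^2s)}\le C^{\rho^2s(1+s)}\eta^{-s}.\]
With $\Lambda=C^{\rho^2(1+s)}\eta^{-1-1/s}$, Markov's inequality yields $\E[g_\theta\one\{g_\theta>\Lambda\bar g\}]\le\eta\bar g$. A pair with $\bar g<\eta u$ has $\E g_\theta\le\eta u$. So every pair satisfies
\begin{equation}\label{eq:large}
\E\big[g_\theta\one\{g_\theta>\Lambda\bar g\}\big]\le\eta(\bar g+u).
\end{equation}
Choose $s=\sqrt{2\lambda/(\rho^2\log C)}$, so that $\log\Lambda=(\rho\sqrt{\log C}+\sqrt{2\lambda})^2$. The definition of $\rho$ gives $\log(K/\kappa)\ge\log\Lambda+4\lambda$. Thus $K\ge M/\eta$, where $M=\kappa\Lambda/\eta$.

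\noindent\textbf{The subsets rarely miss.}
The event $g_\theta(x)<\eta(\bar g(x)+u(x))$ contributes at most $\eta(\bar g(x)+u(x))$ to $\E[g_\theta(x)e_\theta(x)]$. Suppose it does not occur. Call $a$ bad if $g_\theta(x,a)>\Lambda\bar g(x,a)$, and let $\beta$ be the mass of the bad actions under $\pi_\theta(\cdot\mid x)$. By \eqref{eq:dom}, every other action has $\pi_\theta(a\mid x)\le Mq(a\mid x)$. Hence
\[\pi_\theta(S\mid x)\le\beta+\min\{1,Mq(S\mid x)\}.\]
By concavity, $1-(1-z)^K\ge1-e^{-Kz}\ge(1-e^{-K/M})\min\{1,Mz\}$ on $[0,1]$. Therefore $e_\theta(x)\le\beta+e^{-1/\eta}\le\beta+\eta$. Summing \eqref{eq:large} over $a$ now gives
\[\E[g_\theta(x)e_\theta(x)]\le3\eta(\bar g(x)+u(x)).\]
Finally, $H\eta\sqrt{\log(C/\eta)}\le c/\sqrt{\log C}$ for our $\eta$. Lemma~\ref{lem:imit} and \eqref{eq:value} finish the proof.
\end{proof}

\subsection{Linear MDPs}

The algorithm of \cite{ZM} draws $K$ environments and adds the optimal action of each at every state.

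\begin{corollary}\label{cor:linear}
In a centered family of rank $n_P$, with $2\le K\le N$, the algorithm of \cite{ZM} satisfies
\[\E_{\theta,\A}V^\A_\theta\ge\frac{\sqrt{\log K}-c\sqrt{\log(2n_PH\log(eN))}}{\sqrt{\log(n_PHN)}}\;\E V^*_\theta.\]
\end{corollary}

\begin{proof}
For $c$ large enough, the right side is negative unless $K\ge2n_PH^2$, so assume this. Split the samples into $H$ batches of size $\lfloor K/H\rfloor$, and use only batch $t$ in layer $t$. This can only lower the value. The result is a $q$-sampled selection with $q(a\mid x)=\Pr[\pi^*_\theta(x)=a]$. By Lemma~\ref{lem:cover},
\[\bar g(x,a)=\E\big[d^{\pi^*_\theta}(x)\one\{\pi^*_\theta(x)=a\}\big]\le n_PH\,u(x)\,q(a\mid x).\]
Apply Theorem~\ref{thm:cov} with $\kappa=n_PH$ and $C=n_PHN$, and use
\[\sqrt{\log(\lfloor K/H\rfloor/\kappa)}\ge\sqrt{\log K}-\sqrt{\log(2n_PH^2)}.\]
If $\rho\le0$, the claimed bound is again nonpositive.
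\end{proof}

Suppose that $n_PH=N^{o(1)}$ and fix $\epsilon\in(0,1)$. Then $N^{(1-\epsilon)^2+o(1)}$ samples retain a fraction $1-\epsilon$. By Section~\ref{sec:iid}, no selection rule achieves a smaller exponent in the worst case.

\subsection{Very Small Subsets}

Theorem~\ref{thm:cov} needs $K$ to exceed a power of $H\log C$. The next result applies even to two actions per state.

\begin{theorem}\label{thm:small}
In a centered family with coverability bound $C$, for $2\le k\le C$,
\[\Ret_k\ge\frac{c\log k}{\sqrt{\log C\cdot\log(kH\log(eC))}}.\]
\end{theorem}

\begin{proof}
Let $b\in(0,1/2]$ be a small absolute constant, and set
\[\ell=\log(kH\log(eC)),\qquad L=\frac{b\log k}{\sqrt\ell},\qquad\rho=\frac{L}{2\sqrt{\log(C+1)}}.\]
Then $L^2\le\frac14\log k$ and $\rho\le\frac14$. In this proof let $f_\theta=(d^{\pi^*_\theta}+u)/2$, $g_\theta=(T_\rho f)(\theta)$, $\bar g=\E g_\theta$ and $q(a\mid x)=\bar g(x,a)/\bar g(x)$. By (P3), $\E\sum g_\theta R_\theta=\rho G/2$.

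\noindent\textbf{The logarithm of $g_\theta$ is Lipschitz.}
Fix a state or a pair. Both $f_\theta$ and $g_\theta$ lie in $[u/2,(C+1)u/2]$. With $\sigma=\sqrt{1-\rho^2}$, differentiating the Gaussian kernel gives
\[\nabla\log g_\theta=\frac\rho\sigma\,m,\qquad m=\E_\xi\big[\xi\,f_{\rho\theta+\sigma\xi}/g_\theta\big].\]
The weight $f_{\rho\theta+\sigma\xi}/g_\theta$ is a probability density bounded by $C+1$. By Jensen's inequality,
\[e^{\|m\|^2}\le(C+1)\,\E e^{\ip m\xi}=(C+1)e^{\|m\|^2/2}.\]
Thus $\|m\|^2\le2\log(C+1)$, and $\log g_\theta$ is $L$-Lipschitz.

The ratio $r=g_\theta/\bar g$ has mean one. So (P1) gives $-L^2/2\le\E\log r\le0$, and then
\begin{equation}\label{eq:ratio}
\E r^2\le e^{2L^2},\qquad\Pr\big[|\log r|>\tfrac14\log k\big]\le2e^{-\ell/(128b^2)}.
\end{equation}

\noindent\textbf{Bounded ratios can be matched exactly.}
Fix $x$, write $p=\pi_\theta(\cdot\mid x)$ and $q=q(\cdot\mid x)$, and let $M=\sqrt k$. Call $a$ bad if $|\log r(x,a)|$ or $|\log r(x)|$ exceeds $\frac14\log k$. Every other action has $1/M\le p(a)/q(a)\le M$. Let $\beta$ be the mass of the bad actions under $p+q$. Considering $S$ and its complement gives
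\[p(S)\le\beta+\min\{Mz,\ 1-(1-z)/M\},\qquad z=q(S).\]
The minimum is piecewise linear in $z$, with one break at $z=1/(M+1)$. The concave function $1-(1-z)^k$ dominates it at $0$ and $1$. It also does so at the break, because $(1+1/M)^k\ge1+M$. It therefore dominates it on $[0,1]$, and $e_\theta(x)\le\beta$ for samples of size $k$.

Now $g_\theta(x)\beta=\sum_{a\text{ bad}}\bar g(x,a)(r(x,a)+r(x))$. By Cauchy--Schwarz and \eqref{eq:ratio}, for small $b$,
\[\E[g_\theta(x)e_\theta(x)]\le4e^{L^2-\ell/(256b^2)}\bar g(x)\le\eta\,\bar g(x),\qquad\eta:=e^{-\ell/(512b^2)}.\]
The error term in Lemma~\ref{lem:imit}, divided by $\rho G$, is at most
\[cb^{-1}\sqrt\ell\,H\log(eC)\sqrt\eta\le cb^{-1}e^{2\ell}\sqrt\eta.\]
As $b\to0$ this tends to zero, uniformly in $\ell\ge\log2$. Fix $b$ so that it is at most $1/4$. Then $\E V^\A_\theta\ge\rho G/4$, and some realization of $\A$ does at least as well.
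\end{proof}

\section{Bounds for Deterministic Dynamics}\label{sec:det}

Deterministic dynamics can have coverability $N^H$. Even so, they behave much better than Section~\ref{sec:alg} suggests, because the agent can see the gaps in the subsets and plan around them.

\subsection{Trees}

Consider a finite rooted tree with at most $N$ children per node and a vector $\psi(v)\in\R^n$ at each leaf. A \emph{$k$-subtree} is a nonempty union of root-to-leaf paths in which each node has at most $k$ children. Let $G$ be the Gaussian width of all the leaf vectors, and $G_k$ the largest width of the leaf vectors of a $k$-subtree. For a centered tree MDP, the leaves are the complete action sequences, and $\Ret_k=G_k/G$.

\begin{theorem}\label{thm:tree}
For $2\le k\le N$, every such tree has $G_k\ge\tau G$, where
\[\tau=\max\big\{c,\ 1-c'(\log k)^{-1/3}\big\}\sqrt{\frac{\log k}{\log N}}.\]
\end{theorem}

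We keep each child with probability proportional to a power of its chance of being optimal. The power is chosen to cancel the exponent in (P3), so that no error accumulates with the depth.

\begin{proof}
Fix $s\in(0,1]$ and $1<B<(k+1)/2$, and put
\[\alpha=\frac{\log((k+1)/(2B))}{\log N},\qquad\rho^2=\frac{\alpha}{1+s}.\]
Let $S_v$ be the set of $\theta$ whose best leaf lies at or below $v$, with a fixed rule for ties. Put $\mu(v)=\Pr[\theta\in S_v]$ and $\nu_\theta(v)=T_\rho\one_{S_v}(\theta)$. Both equal one at the root and are additive over children. Nodes with $\mu(v)=0$ have $\nu_\theta(v)=0$ and are ignored.

\noindent\textbf{A random subtree.}
For a child $v$ of $w$, let
\[y(v)=\min\big\{1,\ B(\mu(v)/\mu(w))^{1-\alpha}\big\}.\]
By H\"older's inequality, these numbers sum to at most $BN^\alpha=(k+1)/2$ over the children of $w$.

Put each child in its own bin, and merge two bins as long as their combined weight is at most one. If $m\ge2$ bins remain, every two of them weigh more than one together. Then $m/2<(k+1)/2$, so $m\le k$.

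Independently in each bin, mark at most one child, marking $v$ with probability $y(v)$. At each node keep the marked children, or an arbitrary child if none is marked. This defines a $k$-subtree $\A$, independent of $\theta$.

Say that $v$ \emph{survives} if every non-root node on its path is marked. This has probability $Y(v)$, the product of $y$ along the path. Call $v$ \emph{light} if $y(v)<1$, and let $J(v)$ count the light nodes on its path, including $v$. Then
\begin{equation}\label{eq:Y}
Y(v)\ge B^{J(v)}\mu(v)^{1-\alpha}.
\end{equation}

\noindent\textbf{The surviving mass has bounded moments.}
Define
\[Z=\sum_{\text{surviving leaves }v}\frac{\nu_\theta(v)}{Y(v)},\qquad\text{so that }\E[Z\mid\theta]=1.\]
Fix $\theta$ and reveal the bins in order of depth. Then $Z-1$ is the sum of the martingale differences
\[\zeta_b=\frac{\one\{w\text{ survives}\}}{Y(w)}\sum_{v\in b}\nu_\theta(v)\Big(\frac{\one\{v\text{ marked}\}}{y(v)}-1\Big),\]
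where $w$ is the parent of bin $b$. A node that is not light is alone in its bin and contributes zero. For the other bins, use $|z-z'|^{1+s}\le z^{1+s}+z'^{\,1+s}$ for $z,z'\ge0$, together with Jensen's inequality. Since at most one child in the bin is marked,
\[\E[|\zeta_b|^{1+s}\mid\theta]\le2\sum_{v\in b}\nu_\theta(v)^{1+s}Y(v)^{-s}.\]
By (P3),
\[\E\nu_\theta(v)^{1+s}\le\mu(v)^{(1+s)/(1+\rho^2s)}\le\mu(v)^{1+s(1-\alpha)},\]
where the second step uses $1/(1+\rho^2s)\ge1-\rho^2s$. Combining this with (P5) and \eqref{eq:Y} gives
\begin{equation}\label{eq:Z}
\E|Z-1|^{1+s}\le4\sum_{v\text{ light}}\mu(v)B^{-sJ(v)}\le\frac4{B^s-1}.
\end{equation}
The last step holds because, for each $j\ge1$, the light nodes with $J(v)=j$ have disjoint sets $S_v$.

\noindent\textbf{From mass to value.}
Let $V^\A_\theta$ be the maximum of $\ip\theta{\psi(v)}$ over the leaves of $\A$. Every surviving leaf belongs to $\A$, so by (P3),
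\[\E[ZV^\A_\theta]\ge\sum_{\text{leaves }v}\E\big[\nu_\theta(v)\ip\theta{\psi(v)}\big]=\rho G.\]
Fix a leaf $v_0$ and put $W=V^\A_\theta-\ip\theta{\psi(v_0)}$. Since $\E[Z\mid\theta]=1$, we have $\E[ZW]=\E[ZV^\A_\theta]$.

Any two leaves lie in a common $2$-subtree, so by (P2) the leaf vectors have diameter at most $3G_k$. For fixed $\A$, the function $W$ is therefore $3G_k$-Lipschitz, with mean in $[0,G_k]$. By (P1), $\|W\|_{1+1/s}\le cG_k/\sqrt s$. H\"older's inequality and \eqref{eq:Z} now give
\[\rho G\le\E W+\E[(Z-1)W]\le G_k\Big(1+\frac c{\sqrt s}\Big(\frac4{B^s-1}\Big)^{1/(1+s)}\Big).\]

Taking $s=1$ and $B=\sqrt{(k+1)/2}$ proves the bound with constant $c$. For large $k$, take $s=(\log k)^{-1/3}$ and $B=\exp((\log k)^{2/3})$. The bracket is then $1+O(s)$, and $\rho^2=(1-O(s))\log k/\log N$. This proves the second bound, which is vacuous for bounded $k$ once $c'$ is large.
\end{proof}

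\subsection{Merging Paths}

\begin{theorem}\label{thm:det}
Every centered family with deterministic dynamics has $\Ret_k\ge\tau/(1+2\lceil\log_2H\rceil)$, where $2\le k\le N$ and $\tau$ is as in Theorem~\ref{thm:tree}.
\end{theorem}

We halve the horizon repeatedly. At each halving, (P4) replaces the choice of a midpoint by a problem on a shortest-path tree.

\begin{proof}
Add a terminal state in layer $H+1$, reached by every action of layer $H$. Let $x\in\X_i$, and let $z\in\X_j$ be reachable from $x$, with $j>i$. Let $W_{xz}(\theta)$ be the largest reward of a path from $x$ to $z$, and put $G_{xz}=\E W_{xz}$. Let $U_{xz}$ be the largest value of this expectation after restricting layers $i,\dots,j-1$ to subsets of size at most $k$ that leave some path from $x$ to $z$. We prove by induction on $j-i$ that
\begin{equation}\label{eq:ind}
\tau G_{xz}\le\big(1+2\lceil\log_2(j-i)\rceil\big)U_{xz}.
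\end{equation}

For $j-i=1$, this is Theorem~\ref{thm:tree} at depth one. Otherwise, let $y$ range over the states of layer $m=\lfloor(i+j)/2\rfloor$ that lie on a path from $x$ to $z$. Put $F_y=W_{xy}+W_{yz}$, so that $W_{xz}=\max_yF_y$. By (P4) and averaging, there is a point $\theta'$ where all $F_y$ are differentiable and
\begin{equation}\label{eq:pisier}
G_{xz}\le\max_y(G_{xy}+G_{yz})+2\,\E_\theta\max_y\ip{\nabla F_y(\theta')}\theta.
\end{equation}
The function $F_y$ is a maximum of linear functions. So $\nabla F_y(\theta')$ is the sum of the features along any $\theta'$-optimal path from $x$ through $y$ to $z$.

For each state reachable from $x$ in layers $i+1,\dots,m$, fix the last step of a $\theta'$-optimal path from $x$ to it. Tracing these steps back from the states $y$ gives a tree rooted at $x$, with at most $N$ children per node. For each state in layers $m,\dots,j-1$ from which $z$ is reachable, fix the first step of a $\theta'$-optimal path to $z$.

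Label the leaf $y$ with $\nabla F_y(\theta')$ and apply Theorem~\ref{thm:tree}. Each state occurs at most once in the tree. Hence the resulting $k$-subtree, followed by the fixed steps to $z$, is a valid restriction, and
\[\tau\,\E_\theta\max_y\ip{\nabla F_y(\theta')}\theta\le U_{xz}.\]
Also $U_{xy}+U_{yz}\le U_{xz}$ for every $y$, since these two restrictions concern disjoint layers. Each half has length at most $\lceil(j-i)/2\rceil$. Substituting the induction hypothesis into \eqref{eq:pisier} gives \eqref{eq:ind}. The theorem is the case where $x$ is the initial state and $z$ the terminal state.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Bandit with Independent Actions}\label{sec:iid}

Let the first step offer $N$ actions with independent standard Gaussian rewards, and let all later moves be forced and have zero reward. Any $k$ actions have expected maximum at most $\sqrt{2\log k}$. All $N$ have expected maximum $(1-o(1))\sqrt{2\log N}$ as $N\to\infty$, and at least $c\sqrt{\log N}$ for all $N\ge2$. This example can be realized as a tree, or with dynamics of rank one. It matches Theorem~\ref{thm:tree} and Corollary~\ref{cor:linear}.

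\subsection{An Elimination Game}

\begin{theorem}\label{thm:hard}
Let $2\le k<N$, $J\ge1$ and $\omega=\min\{1,\log(N/k)/\log k\}$. The bound
\[\Ret_k\le c\sqrt{\frac{\log(kJ)}{\omega J\log N}}\]
holds for each of the following:
\begin{enumerate}
\item[(a)] a centered family of horizon $J$, even if the subsets may depend on the history;
\item[(b)] a centered family with deterministic dynamics and horizon at most $(10N^4J\log N)^J$.
\end{enumerate}
\end{theorem}

The family in (a) has coverability bound $N^J$. So the factor $\sqrt{\log C}$ in Theorem~\ref{thm:cov} cannot be replaced by $\sqrt{\log N}$.

\paragraph{The game.}
Let $\delta=(kN)^{-1/2}$, $M=\lfloor\delta^{-J}/2\rfloor+1$ and $D=\lceil4N^4\log M\rceil$. Then $M\ge2$ and $\frac J4\log N\le\log M\le J\log N$. Choose maps $h_1,\dots,h_D:[M]\to[N]$ such that any two distinct points collide under at most $\delta D$ of them. Uniformly random maps have this property with positive probability. Indeed, $\delta-1/N\ge1/(2N^2)$, so by Hoeffding's inequality each pair fails with probability at most $M^{-2}$.

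The game starts with the candidate set $S=[M]$ and has $J$ rounds. In each round, a uniform index $i\in[D]$ is revealed, the agent chooses $a\in[N]$, and $S$ becomes $S\cap h_i^{-1}(a)$. At the end, the agent receives $\theta_m$ if $S=\{m\}$, and zero otherwise. Here $\theta\sim\mathcal N(0,I_M)$. With states $(\text{round},S,i)$, this is a centered family of horizon $J$.

Fix history-dependent subsets of size at most $k$. A \emph{position} $z$ is the list of indices and actions of the completed rounds. Write $\A(z,i)$ for the next subset. For a prize vector $r\in\R^M$, let $U_z(r)$ be the restricted optimal value from $z$. Then $U_z(r)=\max_p\ip pr$, where $p$ ranges over restricted strategies and $p_m$ is the probability of ending with $S=\{m\}$. Moreover,
\begin{equation}\label{eq:rec}
U_z(r)=\frac1D\sum_{i=1}^D\max_{a\in\A(z,i)}U_{(z,i,a)}(r).
\end{equation}
Let $f_z(m)$ be the largest achievable $p_m$. The next lemma says that the subsets can protect only a few candidates, regardless of the number of rounds.

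\begin{lemma}\label{lem:protect}
Let $\beta=\omega/9$ and $j_0=8k^3$. For every position $z$ and every $I\subseteq[M]$,
\[\sum_{m\in I}f_z(m)\le j_0^\beta|I|^{1-\beta}.\]
\end{lemma}

\begin{proof}
The claim is immediate when $|I|\le j_0$, and at final positions. We use backward induction for $j=|I|>j_0$. Put $I_{i,a}=I\cap h_i^{-1}(a)$. The collision bound gives $\E_i\sum_a|I_{i,a}|^2\le j+\delta j^2$. By Cauchy--Schwarz,
\[\E_i\sum_{a\in\A(z,i)}|I_{i,a}|\le j\sqrt{k/j+k\delta}\le jk^{-\omega/8}.\]
For the last step, note that $k\delta=\sqrt{k/N}\le k^{-\omega/2}$. Also $\omega\log k\ge\log(1+1/k)\ge1/(2k)$, so
\[k^{-\omega/4}-k^{-\omega/2}\ge k^{-1/2}\,\frac{\omega\log k}4\ge\frac k{j_0}.\]
Only the action $h_i(m)$ keeps $m$ alive. The induction hypothesis and concavity therefore give
\[\sum_{m\in I}f_z(m)\le j_0^\beta\,\E_i\sum_{a\in\A(z,i)}|I_{i,a}|^{1-\beta}\le j_0^\beta k^\beta\big(jk^{-\omega/8}\big)^{1-\beta}\le j_0^\beta j^{1-\beta},\]
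since $\beta\le(1-\beta)\omega/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
\textbf{All actions.} Let $m$ maximize $\theta_m$, write $\theta_*=\theta_m$, and always play $h_i(m)$. Then $m$ is never eliminated. Some other candidate remains with probability at most $(M-1)\delta^J\le1/2$. Hence
\[\E V^*_\theta\ge\E\big[\tfrac12(\theta_*)_+-(\theta_*)_-\big]=\tfrac12\big(\E\theta_*-\E(\theta_*)_-\big)\ge c\sqrt{J\log N}.\]
Here we used $\E(\theta_*)_-\le\E(\theta_1)_-=\E\max\{\theta_1,\theta_2\}/\sqrt2\le\E\theta_*/\sqrt2$.

\noindent\textbf{Restricted actions.} First let $r$ have independent Bernoulli$(q)$ coordinates. Let $p$ be optimal for $r$ at $z$. Setting $r_m$ to zero lowers $U_z(r)$ by an amount in $[0,r_mp_m]$. Since $p_m\le f_z(m)$ and $\sum_mp_m\le1$, (P6) gives
\[\Var U_z(r)\le\E\sum_mr_mp_m^2\le\E\max_mr_mf_z(m).\]
By Lemma~\ref{lem:protect}, for every real $j>0$, fewer than $j$ candidates have $f_z(m)>(j_0/j)^\beta$. Taking $j=q^{-1/2}$, we obtain
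\[\Var U_z(r)\le jq+(j_0/j)^\beta\le4kq^{\beta/2}.\]
This bound holds at every position. For any finite set of random variables,
\[\E\max_aX_a\le\max_a\E X_a+\Big(\sum_a\Var X_a\Big)^{1/2}.\]
By \eqref{eq:rec}, each round therefore adds at most $2kq^{\beta/4}$ to the largest expected value of a position. Final positions have expected value at most $q$. At the initial position we get
\[\E U(r)\le\min\{1,\ 3kJq^{\beta/4}\}.\]

Now return to Gaussian prizes. Every $p$ is nonnegative, so
\[U(\theta)\le\int_0^\infty U\big((\one\{\theta_m>s\})_m\big)\,ds.\]
Since $\Pr[\theta_m>s]\le e^{-s^2/2}$,
\[\E U(\theta)\le\int_0^\infty\min\big\{1,\ 3kJe^{-\beta s^2/8}\big\}\,ds\le c\sqrt{\log(kJ)/\omega}.\]
Dividing by the bound for all actions proves (a).
\end{proof}

\subsection{Replacing Chance by Time}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We replace the average in \eqref{eq:rec} by a sum of stages played in sequence. For each position $z$, define a deterministic network $\Gamma_z$ with one entry and one exit.

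If $z$ is final, $\Gamma_z$ is a single forced move that pays the prize at $z$. Otherwise, $\Gamma_z$ consists of $D$ stages. Stage $i$ begins at a state with $N$ actions. Action $a$ enters a copy of $\Gamma_{(z,i,a)}$ whose rewards are divided by $D$. The exits of these $N$ copies are all identified with the beginning of stage $i+1$, or with the exit of $\Gamma_z$ if $i=D$.

If $j$ rounds remain, all paths through $\Gamma_z$ have the same length $L_j$, where $L_0=1$ and $L_j=D(1+L_{j-1})$. The network of the initial position is therefore a layered MDP of horizon
\[L_J\le(2D)^J\le(10N^4J\log N)^J.\]
Its states with more than one action correspond exactly to the pairs $(z,i)$. Its per-state subsets thus correspond to history-dependent subsets in the game. Both values obey \eqref{eq:rec}, so they agree for every $\theta$, with or without restriction. Now apply (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:assemble}

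Part (i) follows from Theorem~\ref{thm:tree} and Section~\ref{sec:iid}.

The lower bound on $r_{\rm det}$ is Theorem~\ref{thm:det}. For the upper bound, fix $k,N$ and let $H$ be large. Apply Theorem~\ref{thm:hard}(b) with $J=\lfloor\log H/(2\log\log H)\rfloor$, and pad the horizon with forced moves of zero reward. Bounded $H$ is absorbed into $b'$.

Finally, Theorem~\ref{thm:small} with $C=N^H$ and Theorem~\ref{thm:hard}(a) with $J=H$ give
\[\frac{c\log k}{\sqrt{H\log N\cdot\log(kH\log N)}}\le r_{\rm all}\le c'\sqrt{\frac{\log(kH)}{\omega H\log N}}.\]
This completes (ii). In the range of (iii), $\omega=1$ and $\log(kH\log N)\le2\log k$, so the two sides match. \qed

\subsection{Dropping the Assumptions}\label{sec:necessity}

\paragraph{Varying transitions.}
Let the environment consist of a uniform code in $[N]^H$ and an independent standard Gaussian prize. Each layer has a live state and a dead state. The agent stays alive by playing the code, and receives the prize only if all $H$ actions are correct. Fixed subsets contain the code with probability at most $(k/N)^H$, so they retain at most this fraction.

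\paragraph{Sub-Gaussian rewards.}
Take the complete $N$-ary tree of depth $H$. One uniform leaf pays a uniform sign, and all other rewards are zero. The rewards are centered and bounded, and $\E V^*=1/2$. A $k$-subtree has at most $k^H$ leaves, so it retains at most $(k/N)^H$. Thus Gaussian and sub-Gaussian reward families differ exponentially in the horizon.

\begin{thebibliography}{99}
\bibitem{AFK} P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{BE} B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
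\bibitem{CW} J. L. Carter, M. N. Wegman. Universal classes of hash functions. \emph{J. Comput. System Sci.} 18, 1979.
\bibitem{Cha} S. Chatterjee. Chaos, concentration, and multiple valleys. arXiv:0810.4221, 2008.
\bibitem{DNOS} A. De, S. Nadimpalli, R. O'Donnell, R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.
\bibitem{DLM} M. Drygala, S. Lattanzi, A. Maggiori, M. Stouras, O. Svensson, S. Vassilvitskii. Data-driven solution portfolios. arXiv:2412.00717, 2024.
\bibitem{Jel} F. Jelinek. Tree encoding of memoryless time-discrete sources with a fidelity criterion. \emph{IEEE Trans. Inform. Theory} 15, 1969.
\bibitem{JYWJ} C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem{LVSL} S. Lutz, D. Vos, M. T. J. Spaan, A. Lukina. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509, 2026.
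\bibitem{Lyo} R. Lyons. Random walks and percolation on trees. \emph{Ann. Probab.} 18, 1990.
\bibitem{MN} M. Mendel, A. Naor. Ultrametric subsets with large Hausdorff dimension. \emph{Invent. Math.} 192, 2013.
\bibitem{Nad} S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
\bibitem{Nel} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
\bibitem{Put} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SM} Z. H. Song, W. Marrero. Flexible near optimal policies under model uncertainty. arXiv:2611.38300, 2026.
\bibitem{XFBJK} T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{ZKM} Q. Zhou, M. Kozdoba, S. Mannor. Representative action selection for large action space bandit families. arXiv:2505.18269, 2025.
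\bibitem{ZM} Q. Zhou, S. Mannor. Representative action selection for large action space: from bandits to MDPs. arXiv:2511.22104, 2025.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}
A trajectory is at most $N^H$ times as likely under any policy as under the uniform policy. This proves the first claim.

The second is the barycentric spanner argument \cite{AK}. For each $t$, the vectors $(d^\pi(x))_{x\in\X_t}$ form a compact set whose span has dimension at most $n_P$. From this set choose a basis of the span with the largest absolute determinant. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis. All the vectors are nonnegative. Hence there are policies $\pi_{t,1},\dots,\pi_{t,n_P}$, possibly repeated, with
\[d^\pi(x)\le\sum_id^{\pi_{t,i}}(x)\qquad\text{for all $\pi$ and all }x\in\X_t.\]
Let $u$ be the occupancy of the policy that picks $(t,i)$ uniformly, follows $\pi_{t,i}$ before layer $t$, and acts uniformly from then on. It satisfies both inequalities. \qed

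\subsection{Proof of Lemma~\ref{lem:match}}
Build a network as follows. Join the source to each $a$ with capacity $p(a)$. Join $a$ to each set containing it with infinite capacity. Join each set to the sink with capacity equal to its probability under the law of $A$. The minimum cut has value
\[\min_S\big\{1-p(S)+\Pr[A\cap S\ne\emptyset]\big\}=1-e(p,q).\]
A maximum flow couples this much mass with $a\in A$. Couple the remaining mass arbitrarily. \qed

\subsection{Proof of Lemma~\ref{lem:imit}}
Fix $\theta$. At state $x$, \emph{propose} an action from the coupling of Lemma~\ref{lem:match}, conditionally on the sampled set at $x$. Consider the ideal trajectory, which plays every proposal even if it is not allowed. Its past before layer $t$, including the state reached in layer $t$, is independent of that layer's subsets. So, averaged over $\A$, it has the law of $\pi_\theta$. In particular, the first disallowed proposal occurs at $x$ with probability at most $g_\theta(x)e_\theta(x)$.

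The real agent follows the ideal trajectory until the first disallowed proposal, and then follows $\pi^*_0$. If $R_0=0$, it follows any allowed policy instead. Given $\theta$ and $\A$, this is an allowed policy, so its value is at most $V^\A_\theta$. The fallback is optimal for $R_0$. Hence switching at $x$ loses, in conditional expectation, at most
\[\Delta_x(\theta)=\max_{\psi,\psi'\in\Psi_x}\ip\theta{\psi-\psi'}.\]
Therefore
\[\E V^\A_\theta\ge\E\sum_{x,a}g_\theta R_\theta-\sum_x\E\big[g_\theta(x)e_\theta(x)\Delta_x(\theta)\big].\]

The function $\Delta_x$ has mean $2G_x$, and by (P2) it is $3G_x$-Lipschitz. Put $\Delta_x^0=G_x\big(2+\sqrt{18\log(C/\eta)}\big)$. Integrating the tail bound in (P1) gives $\E(\Delta_x-\Delta_x^0)_+\le4G_x\eta/C$. Since $g_\theta(x)\le Cu(x)$ and $e_\theta(x)\le1$,
\[\E\big[g_\theta(x)e_\theta(x)\Delta_x(\theta)\big]\le3\eta(\bar g(x)+u(x))\Delta_x^0+4\eta\,u(x)G_x.\]
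Both $\bar g$ and $u$ are occupancies that do not depend on $\theta$. By \eqref{eq:layer}, $\sum_x(\bar g(x)+u(x))G_x\le2HG$. Summing over $x$ proves the lemma. \qed

\end{document}
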